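\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\eeq}{e^{\mathrm{eq}}}
\newcommand{\eopt}{e^{\mathrm{opt}}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Sharp bounds for the worst case error of kernel quadrature
in terms of a discrete Coulomb energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the Coulomb energy of $N$ nodes in $\R^d$ controls
their worst case error in kernel quadrature. Tanaka gave a bound of this
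type, but it does not tend to zero, and the coercivity estimates known for
Coulomb gases stop at the order $N^{-1/d}$. Let $D$ be the excess of the
energy over its $N$-point minimum. For a smooth kernel and arbitrary nodes,
we bound the error with equal weights by
$(\Lambda+\ep)\sqrt D+C_\ep N^{-2/d}$. This holds for every bounded,
compactly supported density if $d\ge3$, and for the unit square if $d=2$;
for other planar densities we lose a logarithm. For the Gaussian kernel on
the unit cube, the constant $\Lambda$ and the order of the remainder are both
optimal. In the same setting, the largest possible error with optimal weights
is $\exp(-\Theta(n\log n))$, where $n=(D+N^{-2/d})^{-1/2}$.
\end{abstract}

\section{Introduction}

We study the choice of nodes in kernel quadrature. Let $d\ge2$, let
$\Omega\subset\R^d$ be compact, and let $\mu$ be a probability measure on
$\Omega$ with a bounded density. Nodes $X=(x_1,\dots,x_N)$ and weights $w_j$
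define an approximation
\begin{equation}\label{eq:rule}
\int_\Omega f\dd\mu\approx\sum_{j=1}^N w_jf(x_j),
\end{equation}
which is assessed by its worst case error over the unit ball of a reproducing
kernel Hilbert space $\HK$. We write $\eeq(X)$ for this error when $w_j=1/N$,
and $\eopt(X)$ for its minimum over all weights.

Nodes can be drawn at random, for instance from determinantal processes
\cite{BBC} or Coulomb gases \cite{RBM}. They can be added one at a time, as
in kernel herding \cite{CWS}. They can also be optimized together, either for
the worst case error itself \cite{Chen} or for a singular energy that keeps
them apart.

Tanaka \cite{Tan} took the last approach, with the fundamental solution $g$
of $-\varDelta$ as the interaction. Building on an idea of Steinerberger
\cite{Ste}, he proved an inequality of the form
\begin{equation}\label{eq:tanaka}
\frac1{N^2}\sum_{i\ne j}\exp(-a^2|x_i-x_j|^2)
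\le\hat C\Bigl(\frac1{N^2}\sum_{i\ne j}g(x_i-x_j)+R_t(X)\Bigr)
\end{equation}
for $a\ge\sqrt d/(2\operatorname{diam}\Omega)$, where $R_t(X)$ is defined
through the heat flow at time $t$ \cite[Theorem 4.6]{Tan}. This bounds
$\eeq(X)^2$, and hence $\eopt(X)^2$, for the Gaussian kernel. The proof drops
the integral of the heat kernel over a fixed time interval, so the bound stays
above a positive constant as $N\to\infty$. The resulting objective function is
supplemented in \cite{Tan} by a regularization term with tuned parameters.

A better bound follows from the theory of Coulomb gases. Consider the
modulated energy and its excess over the minimum,
\begin{align}
E_\mu(X)&=\frac1{N^2}\sum_{i\ne j}g(x_i-x_j)-\frac2N\sum_{i}(g*\mu)(x_i)
+\int g*\mu\dd\mu,\label{eq:energy}\\
D(X)&=E_\mu(X)-\inf_{(\R^d)^N}E_\mu.\notag
\end{align}
Up to an additive error, $E_\mu$ controls negative Sobolev norms; see
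\cite[Chapter 4]{SerL} and, for a recent version,
\cite[Proposition 2.15]{HRS}. For smooth kernels on the unit cube this gives
\begin{equation}\label{eq:known}
\eeq(X)\le C\sqrt{D(X)}+CN^{-1/d},
\end{equation}
which is the best bound known to us for arbitrary nodes. The order $N^{-2/d}$
is known for special nodes. For samples from Gibbs measures and integrands
supported in $\supp\mu$, it is due to Serfaty \cite{Ser}, and Cohen and
Hern\'andez \cite{CH} gave a short proof for $d\ge3$. Lebl\'e and Serfaty
\cite{LS} treat planar gases and minimizers under regularity assumptions on
$\mu$ and its support. On compact surfaces, Hedenmalm and Xie \cite{HX} derive
the order $N^{-1}$ from an exponential moment of the potential. These results
leave two questions.
\begin{enumerate}
\item Does low energy alone force an error below $N^{-1/d}$, and what is the
best bound?
\item What does the energy say about the optimal weights, which are the ones
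finally used in \cite{Tan}?
\end{enumerate}

We answer both for the Gaussian kernel on $[0,1]^d$, for all $d\ge2$ and
$a>0$. Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:tanaka}
and \eqref{eq:known} by
\begin{equation}\label{eq:intro}
\eeq(X)\le(\Lambda+\ep)\sqrt{D(X)}+C_\ep N^{-2/d}
\qquad\text{for all nodes }X\text{ in }\Omega,
\end{equation}
where $\ep>0$ is arbitrary and $\Lambda$ is defined in \eqref{eq:Lambda}. The
remainder in \eqref{eq:known} is thus squared. Theorem~\ref{thm:sharp} shows
that neither $\Lambda$ nor the order $N^{-2/d}$ can be improved. The upper
bound also holds for all $C^4$ kernels and all bounded densities, with no
regularity of $\Omega$ and with an extra factor $\log N$ if $d=2$. For optimal
weights, Theorem~\ref{thm:opt} gives a super-exponential bound that is sharp
up to the constant in the exponent.

To prove \eqref{eq:intro}, we add $t$ times the integrand to the external
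field, estimate the potential of the perturbed minimizer uniformly in $t$, and
integrate in $t$. Such perturbations are a standard tool for Gibbs measures
\cite{Joh,LS}, and Berman \cite{Ber} has obtained related deviation
inequalities for planar gases at positive temperature. Estimating the
potential by relocating one point is the idea behind \cite{CH}. We combine it
with Harnack's inequality to obtain a bound on all of $\R^d$, which remains
valid when the perturbation changes the support of the density.

Section~\ref{sec:basic} fixes notation, and Section~\ref{sec:pot} states the
estimates for minimizers. Sections~\ref{sec:equal} and~\ref{sec:opt} treat
equal and optimal weights, respectively, and Section~\ref{sec:concl} lists what
remains open. All lemmas are proved in Appendix~\ref{sec:proofs}.

\section{Basic notions for kernel quadrature and Coulomb energies}
\label{sec:basic}

\subsection{Worst case errors}

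A \emph{configuration} is a tuple $X$ of $N\ge2$ distinct points. We identify
densities with measures and put
\[
\mu_X=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad
\ell_f(X)=\int f\dd(\mu_X-\mu).
\]
By the \emph{cube case} we mean that $\mu$ is the Lebesgue measure on
$\Omega=[0,1]^d$. Positive constants $c,C$ depend only on $d$ unless we say
otherwise.

Let $K$ be a positive definite kernel on $\R^d$. If $K$ is of class $C^{2k}$,
the unit ball of $\HK$ is bounded in $C^k$ on compact sets
\cite[Corollary 4.36]{SC}. We have
\[
\eeq(X)=\sup_{\|f\|_{\HK}\le1}\ell_f(X),\qquad
\eopt(X)=\sup\Bigl\{\int f\dd\mu:\ \|f\|_{\HK}\le1,\ f|_X=0\Bigr\}.
\]
The second formula holds because $\eopt(X)$ is the distance from
$\int K(\cdot,x)\dd\mu(x)$ to the span of the $K(\cdot,x_j)$. For the Gaussian
kernel $K(x,y)=\exp(-a^2|x-y|^2)$, the functions
\begin{equation}\label{eq:onb}
\sqrt{(2a^2)^{|\alpha|}/\alpha!}\;x^\alpha\exp(-a^2|x|^2)
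\qquad(\alpha\in\mathbf Z_{\ge0}^d)
\end{equation}
form an orthonormal basis of $\HK$ \cite[Section 4.4]{SC}.

Fix $\chi\in C_c^\infty(\R^d)$ equal to $1$ near $\Omega$. For
$f\in C^2(\R^d)$ define
\begin{equation}\label{eq:Lambda}
\begin{split}
q(f)&=\inf\{\|\nabla F\|_2:\ F\in C_c^2(\R^d),\ F-f\text{ is constant on }\Omega\},\\
\Lambda&=\sup\{q(f):\ \|f\|_{\HK}\le1\}.
\end{split}
\end{equation}

\subsection{Potentials and energies}

We normalize $g$ by $-\varDelta g=\delta_0$. Thus $g(x)=-(2\pi)^{-1}\log|x|$
for $d=2$, and $g$ is a positive multiple of $|x|^{2-d}$ for $d\ge3$. Radial
functions are also written as functions of the radius. Put $U^\sigma=g*\sigma$
and $I(\sigma)=\int U^\sigma\dd\sigma$.

Let $\mathcal Z$ be the space of bounded, compactly supported functions with
integral zero. For $\sigma\in\mathcal Z$, the potential $U^\sigma$ is of class
$C^1$, tends to zero at infinity, and has mean zero on large spheres.
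Moreover, $I(\sigma)=\|\nabla U^\sigma\|_2^2$.

Let $\mathcal P_M$ be the set of compactly supported probability densities
bounded by $M$; in the cube case we take $M=1$. Define $r$ and $L$ by
\[
M\,|B(0,r)|=\frac1N,\qquad
L=\begin{cases}1&(d\ge3),\\ \log(3+R/r)&(d=2),\end{cases}
\]
where $R$ bounds the diameter of the union of the supports of the densities
in the statement at hand. Note that $r=c(MN)^{-1/d}$ and $r^{2-d}/N=CMr^2$.

Let $\beta_s$ be the uniform probability density on $B(0,s)$, and put
$\kappa_s=g-g*\beta_s$. This function vanishes outside $B(0,s)$ and decreases
strictly with the radius inside. It satisfies
$\kappa_s(x)=s^{2-d}\kappa_1(x/s)$ and $\int\kappa_s=s^2/(2d+4)$. Since
$f-f*\beta_s=-\kappa_s*\varDelta f$, we have
\begin{equation}\label{eq:smear}
|f(x)-f*\beta_s(x)|\le s^2\|\varDelta f\|_{L^\infty(B(x,s))}.
\end{equation}
We use two standard facts. The second is the estimate behind
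\eqref{eq:known}.

\begin{lem}\label{lem:mp}
If $\sigma\in\mathcal Z$ and $\sigma\le0$ outside a nonempty compact set $S$,
then $\sup_{\R^d}U^\sigma=\max_SU^\sigma$.
\end{lem}

\begin{lem}\label{lem:classical}
For $\mu\in\mathcal P_M$ and every configuration $X$,
\begin{equation}\label{eq:classical}
0\le I(\mu_X*\beta_r-\mu)\le E_\mu(X)+\frac{g(r)}N+CMr^2\le D(X)+C'LMr^2 .
\end{equation}
In the cube case, $\inf E_\mu\le-g(Cr)/N$, and \eqref{eq:classical} holds with
$1$ in place of $L$.
\end{lem}

\section{Potentials of minimizing configurations}\label{sec:pot}

\subsection{Bounded densities}

Given $\nu\in\mathcal P_M$ and a configuration $Y$, let $\rho=r/5$, let $B_i$
be the closed ball of radius $\rho$ about $y_i$, and put
\begin{gather*}
h=U^{\mu_Y-\nu},\qquad h_i=h-\frac{g(\cdot-y_i)}N,\qquad
p_i=h_i(y_i)+\frac{g(\rho)}N,\\
\bar\mu=\mu_Y*\beta_\rho,\qquad
\bar h=U^{\bar\mu-\nu}=h-\frac1N\sum_i\kappa_\rho(\cdot-y_i).
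\end{gather*}
As a function of the $i$-th point alone, $E_\nu$ equals $(2/N)h_i$ plus a
constant. The separation in the next lemma follows an argument of Lieb; see
the account in \cite{Lew}.

\begin{lem}\label{lem:local}
Suppose that $h_i(x)\ge h_i(y_i)-\kappa_r(r/2)/N$ for all $i$ and all $x$ with
$|x-y_i|\le2r$. Then $|y_i-y_j|\ge r/2$ for $i\ne j$, and
$|\bar h-p_i|\le CMr^2$ on $B_i$.
\end{lem}

\begin{lem}\label{lem:min}
Let $\nu\in\mathcal P_M$. The infimum of $E_\nu$ over $(\R^d)^N$ is attained by
a configuration $Y$ in $\supp\nu$. Every such $Y$ satisfies
$\|\bar h\|_\infty\le CLMr^2$ and
\begin{equation}\label{eq:minerr}
\Bigl|\int U^\sigma\dd(\mu_Y-\nu)\Bigr|
\le CLr^2\bigl(M\|\sigma\|_1+\|\sigma\|_\infty\bigr)\qquad(\sigma\in\mathcal Z).
\end{equation}
\end{lem}

A perturbed density may take negative values. We then replace it by means of
the following form of partial balayage \cite{GS}.

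\begin{lem}\label{lem:bal}
Let $\mu\in\mathcal P_M$ and $\tau\in\mu+\mathcal Z$. There is a probability
density $\nu\le\tau_+$ such that $U^{\nu-\tau}$ attains its minimum over $\R^d$
at every point of $\supp\nu$, and $I(\nu-\mu)\le I(\tau-\mu)$.
\end{lem}

\subsection{The unit square}

In the cube case with $d=2$, the factor $L$ can be removed for small
perturbations. Let $\theta(x)$ be the distance from $x$ to the nearest vertex
of $\Omega$. For a measure
$\sigma=\phi\dd x|_\Omega+b\dd S|_{\partial\Omega}$ with $b$ of class $C^1$ on
each open side, put
\[
[\sigma]=\|\phi\|_{L^{5/4}(\Omega)}
+\sup_{\partial\Omega}\bigl(\theta^{1/2}|b|+\theta^{3/2}|b'|\bigr).
\]

\begin{lem}\label{lem:square}
Consider the cube case with $d=2$. For $A\ge1$ there are $C$ and $N_0$,
depending only on $A$, with the following property. Let $N\ge N_0$,
$\|f\|_{C^3(\R^2)}\le A$ and $0\le t\le AN^{-1}\log N$. Let $Y$ minimize
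$E_\mu-2t\ell_f$ over $\Omega^N$, and define $\bar h$ with $\nu=\mu$. Then
\begin{itemize}
\item[(a)] $|\int(\bar h-tf)\dd\sigma|\le C[\sigma]/N$ for every $\sigma$ as
above with total mass zero;
\item[(b)] $|\ell_f(Y)-tq(f)^2|\le C/N$.
\end{itemize}
\end{lem}

The proof uses the stress tensor of the electric field, as in \cite{LS,SerL}.
We bound this tensor pointwise, which allows test fields that are singular at
the vertices.

\section{Bound for the worst case error with equal weights}\label{sec:equal}

\subsection{Inequality for a single integrand}

The next lemma passes from perturbed minimizers to arbitrary configurations.

\begin{lem}\label{lem:env}
Let $\mathcal C$ be a set of configurations containing a minimizer of $E_\mu$,
and let $q,\eta\ge0$. Suppose that, for each $t\in[0,T]$, the function
$E_\mu-2t\ell_f$ has a minimizer $Y_t$ over $\mathcal C$ with
$\ell_f(Y_t)\le tq^2+\eta$. Then
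\begin{equation}\label{eq:env}
2t\,\ell_f(X)\le D(X)+t^2q^2+2t\eta\qquad(X\in\mathcal C,\ 0\le t\le T).
\end{equation}
If also $\ell_f(Y_t)\ge tq^2-\eta$ on $[0,T]$, then $D(Y_t)\le t^2q^2+4t\eta$.
\end{lem}

\begin{thm}\label{thm:single}
Let $\mu\in\mathcal P_M$, $\sigma\in\mathcal Z$ and $f=U^\sigma$; for example,
$f\in C_c^2(\R^d)$ and $\sigma=-\varDelta f$. Every configuration $X$ in $\R^d$
satisfies
\[
|\ell_f(X)|\le\|\nabla f\|_2\sqrt{D(X)}
+CL\,(MN)^{-2/d}\bigl(M\|\varDelta f\|_1+\|\varDelta f\|_\infty\bigr).
\]
\end{thm}

\begin{proof}
Assume $\sigma\ne0$. Put $q=\|\nabla f\|_2$, $T=M/\|\sigma\|_\infty$ and
$\eta=CLr^2(M\|\sigma\|_1+\|\sigma\|_\infty)$ with $C$ large. It suffices to
prove the inequality in \eqref{eq:env} for all $t>0$: we then divide by $2t$,
optimize in $t$, and repeat the argument for $-f$.

Let $0\le t\le T$. Lemma~\ref{lem:bal} with $\tau=\mu+t\sigma$ gives
$\nu\in\mathcal P_{2M}$ with $I(\nu-\mu)\le t^2q^2$. By \eqref{eq:energy},
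\[
E_\mu(X)-2t\ell_f(X)=E_\nu(X)+\frac2N\sum_iU^{\nu-\tau}(x_i)+\text{const}.
\]
A minimizer $Y_t$ of $E_\nu$ in $\supp\nu$ minimizes both terms on the right
over all configurations. The Cauchy--Schwarz inequality and
\eqref{eq:minerr} give
\[
\ell_f(Y_t)=\int U^\sigma\dd(\nu-\mu)+\int U^\sigma\dd(\mu_{Y_t}-\nu)
\le tq^2+\eta .
\]
Lemma~\ref{lem:env} therefore covers $t\le T$.

For $t>T$, we obtain from \eqref{eq:smear} and \eqref{eq:classical}
\begin{align*}
2t\ell_f(X)&\le2t\int U^\sigma\dd(\mu_X*\beta_r-\mu)+2tr^2\|\sigma\|_\infty\\
&\le t^2q^2+D(X)+CLMr^2+2tr^2\|\sigma\|_\infty .
\end{align*}
Since $M<t\|\sigma\|_\infty$, the last two terms add up to at most $2t\eta$.
\end{proof}

\subsection{Inequality for the worst case error}

In the rest of this section, constants may also depend on $K$, $\Omega$ and
$\mu$.

\begin{thm}\label{thm:main}
Let $K$ be of class $C^4$, and let $\mu$ have a bounded density on the compact
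set $\Omega$. For each $\ep>0$ there is $C_\ep$ such that, for all $N\ge2$ and
all configurations $X$ in $\Omega$,
\begin{equation}\label{eq:main}
\eeq(X)\le(\Lambda+\ep)\sqrt{D(X)}+C_\ep
\begin{cases}N^{-2/d}&(d\ge3),\\ N^{-1}\log N&(d=2).\end{cases}
\end{equation}
In the cube case with $d=2$ and $K$ of class $C^6$, the factor $\log N$ can be
omitted.
\end{thm}

\begin{proof}
The set $\{\chi f:\|f\|_{\HK}\le1\}$ is bounded in $C^2$, hence precompact in
$C^1$. Choose $f_1,\dots,f_J$ in the unit ball such that each $f$ in the unit
ball has $\|\nabla(\chi f-\chi f_j)\|_2\le\ep/2$ for some $j$. Let $F_j$ be
admissible for $q(f_j)$, with $\|\nabla F_j\|_2\le\Lambda+\ep/2$. Then
$F=F_j+\chi(f-f_j)$ satisfies $\ell_F(X)=\ell_f(X)$ and
$\|\nabla F\|_2\le\Lambda+\ep$. Its support and its $C^2$ norm are bounded
independently of $f$. Theorem~\ref{thm:single} applied to $F$ gives
\eqref{eq:main}.

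Now consider the square. If
$\sqrt{D(X)}\ge(2C_{\ep/2}/\ep)N^{-1}\log N$, the claim follows from
\eqref{eq:main} with $\ep/2$. Otherwise $t=\sqrt{D(X)}/(\Lambda+\ep)$ is at
most $AN^{-1}\log N$, with $A$ independent of $N$ and $X$. Enlarge $A$ so that
$\|\chi f\|_{C^3}\le A$ on the unit ball. For $N\ge N_0$,
Lemma~\ref{lem:square}(b) for $\chi f$ and Lemma~\ref{lem:env}, with
$\mathcal C$ the set of configurations in $\Omega$, yield
\[
\ell_f(X)\le\frac{D(X)}{2t}+\frac{t\Lambda^2}2+\frac{C_\ep}N
\le(\Lambda+\ep)\sqrt{D(X)}+\frac{C_\ep}N .
\]
If $D(X)=0$, let $t\to0$ in \eqref{eq:env} instead. The values $N<N_0$ are
absorbed into $C_\ep$, because $\eeq$ is bounded.
\end{proof}

\begin{rem}
For the Gaussian kernel,
$\|f\|_{\HK}^2=(2\pi)^{-d}\int|\hat f|^2/\hat\Phi$ with
$\hat\Phi(\xi)=(\pi/a^2)^{d/2}\exp(-|\xi|^2/(4a^2))$. Cutting off $f$ far from
$\Omega$ shows that $q(f)\le\|\nabla f\|_2$. Hence, for every $\Omega$,
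\[
\Lambda^2\le\max_\xi|\xi|^2\hat\Phi(\xi)=4\pi^{d/2}a^{2-d}/\mathrm e .
\]
\end{rem}

\subsection{Optimality of the bound}

Let $\Psi_N(\delta)$ be the supremum of $\eeq(X)$ over all configurations in
$\Omega$ with $D(X)\le\delta$.

\begin{thm}\label{thm:sharp}
Consider the cube case with a Gaussian kernel and any $d\ge2$.
\begin{itemize}
\item[(i)] For each $\ep>0$ there are $\delta_\ep,C_\ep>0$ such that
\[
\Psi_N(\delta)\ge(\Lambda-\ep)\sqrt\delta-C_\ep N^{-2/d}
\qquad(0\le\delta\le\delta_\ep).
\]
\item[(ii)] For large $N$, every minimizer $Y$ of $E_\mu$ in $\Omega$ has
$\eeq(Y)\ge cN^{-2/d}$.
\end{itemize}
In particular, $\Psi_N(\delta)\asymp\sqrt\delta+N^{-2/d}$, uniformly for
$0\le\delta\le1$ and large $N$.
\end{thm}

The proof uses the dual description of $q(f)$.

\begin{lem}\label{lem:dual}
In the cube case, let $f\in C^2(\R^d)$ and $0<\gamma<q(f)$. There is a smooth
$\sigma\in\mathcal Z$, supported in the interior of $\Omega$, with
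$I(\sigma)=1$ and $\int f\sigma\ge\gamma$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) We have $\Lambda>0$, since $q(f)\ge\|\nabla f\|_{L^2(\Omega)}$, and we may
assume $\ep<\Lambda$. Take $f$ in the unit ball with
$q:=q(f)>\gamma:=\Lambda-\ep/2$, and take $\sigma$ from Lemma~\ref{lem:dual}.
For $0\le t\le1/\|\sigma\|_\infty$, the density $\nu=\mu+t\sigma$ belongs to
$\mathcal P_2$. A minimizer $Y_t$ of $E_\nu$ in $\supp\nu\subset\Omega$ also
minimizes $E_\mu-2t\ell_{U^\sigma}$. Applying \eqref{eq:minerr} to $U^\sigma$
and to $\chi f$, we get
\[
|\ell_{U^\sigma}(Y_t)-t|\le\eta,\qquad \ell_f(Y_t)\ge t\gamma-\eta,
\qquad\text{where }\eta=C_\ep LN^{-2/d}.
\]
Lemma~\ref{lem:env} gives $D(Y_t)\le(t+2\eta)^2$. With $t=\sqrt\delta-2\eta$ we
obtain $\Psi_N(\delta)\ge\gamma\sqrt\delta-(2\gamma+1)\eta$ for
$\delta\le\|\sigma\|_\infty^{-2}$; this inequality is trivial if $t<0$.

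This proves (i), except when $d=2$ and $\sqrt\delta\le C_\ep N^{-1}\log N$. In
that case we may assume $N$ large, and we take the minimizers $Y_t$ of
Lemma~\ref{lem:square} for $\chi f$. With $\eta=C_\ep/N$, they satisfy
$\ell_f(Y_t)\ge tq^2-\eta$ and, by Lemma~\ref{lem:env},
$D(Y_t)\le(tq+2\eta/q)^2$. The choice $tq=\sqrt\delta-2\eta/q$ gives
$\Psi_N(\delta)\ge q\sqrt\delta-3\eta$ in the same way.

(ii) Translate $\Omega$ so that its center is $0$. By Lemma~\ref{lem:min}, $Y$
is a minimizer over $(\R^d)^N$. Let $\mu_\lambda$ be the uniform probability
measure on $\lambda\Omega$. Scaling gives
\[
E_{\mu_\lambda}(Y)=\begin{cases}\lambda^{2-d}E_\mu(Y/\lambda)&(d\ge3),\\
E_\mu(Y/\lambda)+(2\pi N)^{-1}\log\lambda&(d=2).\end{cases}
\]
By minimality, the derivative at $\lambda=1$ is $(2-d)E_\mu(Y)$ or
$(2\pi N)^{-1}$, respectively. By Lemma~\ref{lem:classical}, it is at least
$c_0N^{-2/d}$ for some $c_0>0$. Differentiating \eqref{eq:energy} directly
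shows that the same derivative equals $-2\int_\Omega x\cdot\nabla h\dd x$, where
$h=U^{\mu_Y-\mu}$. Since $h\in W^{1,1}(\Omega)$, the divergence theorem gives
\begin{equation}\label{eq:virial}
\int h\dd\sigma_0\ge c_0N^{-2/d},\qquad
\sigma_0=2d\dd x|_\Omega-\dd S|_{\partial\Omega}.
\end{equation}

We next replace $\sigma_0$ by a measure whose potential is smooth on $\Omega$.
For small $s>0$, let $b_s$ be a smooth cutoff on each face, with values in
$[0,1]$ and gradient at most $C/s$. It equals $0$ within distance $s$ of the
relative boundary of the face and $1$ beyond distance $2s$. Let $\phi_s$ be
such a cutoff for $\Omega$ itself, multiplied by the constant $2d+O(s)$ for
which $\sigma_s=\phi_s\dd x-b_s\dd S$ has mass zero. Then, for large $N$,
\[
\Bigl|\int\bar h\dd(\sigma_0-\sigma_s)\Bigr|\le Cs^{1/2}N^{-2/d}.
\]
For $d\ge3$ this follows from Lemma~\ref{lem:min}, as $\sigma_0-\sigma_s$ has
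total variation $O(s)$. For $d=2$ it follows from Lemma~\ref{lem:square}(a)
with $t=0$, as $[\sigma_0-\sigma_s]\le Cs^{1/2}$.

To treat $h-\bar h=N^{-1}\sum_i\kappa_\rho(\cdot-y_i)$, note that the integral
of $\kappa_\rho$ is at most $r^2$ over $\R^d$ and at most $Cr$ over any
hyperplane. The balls $B_i$ are disjoint. If $r\le s$, at most $Csr^{-d}$ of
them come within distance $2s$ of $\partial\Omega$, and at most $Csr^{1-d}$ meet
$\supp(1-b_s)$. Hence $|\int(h-\bar h)\dd(\sigma_0-\sigma_s)|\le Csr^2$. We can
therefore fix $s$ so that, by \eqref{eq:virial},
\[
\ell_{U^{\sigma_s}}(Y)=\int h\dd\sigma_s\ge\tfrac12c_0N^{-2/d}
\qquad\text{for all large }N.
\]

The single layer potential of a smooth, compactly supported density on a
hyperplane is smooth on each closed half-space. So $U^{\sigma_s}$ agrees on
$\Omega$ with some $f_1\in C^\infty(\R^d)$. By \eqref{eq:minerr} if $d\ge3$, and
by Lemma~\ref{lem:square}(b) with $t=0$ if $d=2$,
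\[
|\ell_f(Y)|\le C_1N^{-2/d}\|\chi f\|_{C^3}\qquad(f\in C^3(\R^d)).
\]
Choose a polynomial $P$ such that $f_2=P\exp(-a^2|x|^2)\in\HK$ satisfies
$\|\chi(f_1-f_2)\|_{C^3}\le c_0/(4C_1)$. Then
$\ell_{f_2}(Y)\ge c_0N^{-2/d}/4$, and $f_2$ does not depend on $N$ or $Y$. This
proves (ii).

The last assertion follows from (i), (ii), Theorem~\ref{thm:main} and the
monotonicity of $\Psi_N$.
\end{proof}

\section{Bound for the worst case error with optimal weights}\label{sec:opt}

In this section we consider the cube case. For $\delta\ge0$ put
\[
n=(\delta+N^{-2/d})^{-1/2}.
\]
Super-exponential rates for the Gaussian kernel are known for suitably placed
nodes; see \cite{KOG} and the references there. A configuration of low energy
may have holes, so we do not use its fill distance. We show instead that it
meets at least half of the cells of a grid with mesh of order $1/n$. We then
argue as in Yomdin's Remez inequality for discrete sets \cite{Yom}.

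\begin{lem}\label{lem:remez}
Let $X$ be a configuration in $\Omega$ with $D(X)\le\delta$, and let $m$ be an
integer with $1\le m\le cn$. Every polynomial $P$ of degree at most $m$
satisfies $\max_\Omega|P|\le(16d)^m\max_X|P|$.
\end{lem}

\begin{lem}\label{lem:planes}
For each integer $m$ with $1\le m\le N^{1/d}$, there is a configuration $X$ in
$\Omega$ that lies on $m$ hyperplanes and has $D(X)\le C_2m^{-2}$, where $C_2$
depends only on $d$.
\end{lem}

\begin{thm}\label{thm:opt}
Let $K$ be a Gaussian kernel. There are $c,C,n_0>0$, depending only on $d$ and
$a$, such that for $n\ge n_0$,
\[
\exp(-Cn\log n)\le
\sup\{\eopt(X):X\in\Omega^N,\ D(X)\le\delta\}\le\exp(-cn\log n).
\]
\end{thm}

\begin{proof}
Let $D(X)\le\delta$, and let $f$ be in the unit ball and vanish on $X$. Take
$m=\lfloor cn\rfloor$ as in Lemma~\ref{lem:remez}. By \eqref{eq:onb} we can
write $f=\exp(-a^2|x|^2)(P+Q)$, where $P$ has degree at most $m$ and, by the
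Cauchy--Schwarz inequality,
\[
\max_\Omega|Q|^2\le\sum_{j>m}\frac{(2a^2d)^j}{j!}\le\frac{C^m}{m!}.
\]
Since $P=-Q$ on $X$, Lemma~\ref{lem:remez} gives
$\max_\Omega|f|\le C^m/\sqrt{m!}$. This proves the upper bound.

For the lower bound we first find $X$ with $D(X)\le\delta$ on which a nonzero
polynomial $P$ of degree at most $m\le Cn$ vanishes. If $\delta>0$ and
$\lceil\sqrt{C_2/\delta}\,\rceil\le N^{1/d}$, use Lemma~\ref{lem:planes} with
this value of $m$. Otherwise $\delta\le CN^{-2/d}$, and we take a minimizer in
$\Omega$. A dimension count then gives $P$ with $m\le CN^{1/d}\le C'n$.

Normalize $P$ by $\int_\Omega P^2=1$. Then $|P|\le\sqrt2$ on at least half of
$\Omega$, so $\max_\Omega P^2\le C^m$ by \eqref{eq:BG} below. The
Bernstein--Walsh inequality in each variable and Cauchy's estimates bound the
coefficients of $P^2$ by $C^m$. By \eqref{eq:onb}, the function
$f=P^2\exp(-a^2|x|^2)$ has $\|f\|_{\HK}^2\le C^m(2m)!$. It vanishes on $X$, and
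$\int f\dd\mu\ge\exp(-a^2d)$. Hence $\eopt(X)\ge\exp(-Cn\log n)$.
\end{proof}

\begin{rem}
The dimension count applies to any $N$ nodes, so no formula \eqref{eq:rule}
has error below $\exp(-CN^{1/d}\log N)$. By \eqref{eq:classical} and
Theorem~\ref{thm:opt}, this rate is attained, up to the constant in the
exponent, whenever $E_\mu(X)+g(r)/N=O(N^{-2/d})$. This condition does not
involve the unknown minimum. It holds in expectation for the stratified sample
in the proof of Lemma~\ref{lem:classical}. It is preserved by any point-wise
descent that stays in $\Omega$ and does not increase $E_\mu$.
\end{rem}

\section{Concluding remarks}\label{sec:concl}

We have bounded the worst case error of arbitrary nodes by the excess of the
energy \eqref{eq:energy}. For the Gaussian kernel on the cube, we have proved
matching lower bounds for both equal and optimal weights. As an objective
function, $E_\mu$ has no parameters and does not depend on the kernel. Its
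external field $g*\mu$ takes the place of both the kernel mean and the
regularization term in \cite{Tan}.

Several questions remain. An excess of order $N^{-4/d}$ is exactly what
guarantees $\eeq(X)=O(N^{-2/d})$, but we do not show that a descent method
reaches this level. The minimum of $E_\mu$ is not known to that precision, so
\eqref{eq:intro} justifies the objective function without providing a stopping
rule. We have also not determined for which planar densities the logarithm in
\eqref{eq:main} can be removed.

\appendix
\section{Proofs}\label{sec:proofs}

We use the maximum principle, Harnack's inequality, and the gradient and
Schauder estimates for Poisson's equation as in \cite{GT}.

\begin{proof}[Proof of Lemma~\ref{lem:mp}]
The function $U^\sigma$ tends to zero and has mean zero on large spheres, so it
attains its supremum. Suppose that it does so outside $S$, where it is
subharmonic. Then it is constant on a component of $\R^d\setminus S$, and the
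boundary of that component is a nonempty subset of $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:classical}]
Expand $I(\mu_X*\beta_r-\mu)$. For the off-diagonal terms use
$g*\beta_r*\beta_r\le g$, for the diagonal terms use
$I(\beta_r)\le g(r)+Cr^{2-d}$, and for the mixed terms use
$\kappa_r*\mu\le Mr^2$. This gives the second inequality in
\eqref{eq:classical}.

Let $x_1,\dots,x_N$ be independent, with laws $\nu_i$ of finite energy whose
supports have diameter at most $s$. With $\bar\nu=N^{-1}\sum_i\nu_i$ we have
\begin{equation}\label{eq:random}
\mathbf E\,E_\mu(X)=I(\bar\nu-\mu)-\frac1{N^2}\sum_iI(\nu_i)
\le I(\bar\nu-\mu)-\frac{g(s)}N .
\end{equation}
The choice $\nu_i=\mu$ gives $\inf E_\mu\le-g(R)/N$. Since
$(g(r)-g(R))/N\le CLMr^2$, the last inequality in \eqref{eq:classical} follows.

In the cube case, divide $\Omega$ into $\lceil N^{1/d}\rceil^d$ equal cubes and
order them so that consecutive cubes are adjacent. Cutting this chain into $N$
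consecutive parts of equal volume gives sets $A_i$ of diameter at most $Cr$.
Now take $\nu_i=N\mu|_{A_i}$ in \eqref{eq:random}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $j\ne i$. The function $h_i-\kappa_r(\cdot-y_j)/N$ is superharmonic in
$B(y_j,r)$, because $\beta_r(\cdot-y_j)/N=M\ge\nu$ there. It equals $h_i$ on the
boundary of this ball. If $|y_i-y_j|<r/2$, then
\[
h_i(y_i)-\frac{\kappa_r(y_i-y_j)}N\ge\min_{\partial B(y_j,r)}h_i
\ge h_i(y_i)-\frac{\kappa_r(r/2)}N,
\]
which contradicts the strict monotonicity of $\kappa_r$. This proves the
separation, and the balls $B_i$ are disjoint.

In $B(y_i,r/2)$, the function $w=h_i-h_i(y_i)+\kappa_r(r/2)/N$ now satisfies
$w\ge0$, $|\varDelta w|\le M$ and $w(y_i)\le CMr^2$. Harnack's inequality gives
$w\le CMr^2$ on $B_i$. On $B_i$ we have
$\bar h=h_i+(g*\beta_\rho)(\cdot-y_i)/N$, and the last term differs from
$g(\rho)/N$ by at most $C\rho^{2-d}/N\le CMr^2$.
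\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
For any configuration, $h_i$ is lower semicontinuous and equals
$-g(x)/N+O(|x|^{1-d})$ at infinity, so it attains its infimum. It is
superharmonic outside $\supp\nu$. As in Lemma~\ref{lem:mp}, the infimum is
therefore attained in $\supp\nu$. We can thus move the points into $\supp\nu$
one by one without increasing $E_\nu$. Existence follows from compactness and
lower semicontinuity.

For a minimizer $Y$ in $\supp\nu$, each $y_i$ minimizes $h_i$ on $\R^d$, so
Lemma~\ref{lem:local} applies. Put $p=\max_ip_i$. Then $\bar h\le p+CMr^2$ on
$\bigcup_iB_i$, and hence on $\R^d$ by Lemma~\ref{lem:mp}.

Let $S=\supp\nu\cup\bigcup_iB_i$. For $x\in S$ and every $i$,
\[
h(x)\ge p_i+\frac{g(x-y_i)-g(\rho)}N\ge p_i-CLMr^2 .
\]
Outside the interiors of the balls we have $\bar h=h$, and on each ball $\bar h$
oscillates by at most $CMr^2$. Therefore $\bar h\ge p-CLMr^2$ on $S$, and hence
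on $\R^d$ by Lemma~\ref{lem:mp} applied to $-\bar h$. As $\bar h$ tends to zero
at infinity, the two bounds give $\|\bar h\|_\infty\le CLMr^2$. Finally,
\[
\int U^\sigma\dd(\mu_Y-\nu)=\int\sigma\bar h\dd x
+\int(U^\sigma-U^\sigma*\beta_\rho)\dd\mu_Y,
\]
and \eqref{eq:minerr} follows from \eqref{eq:smear}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
The set $\{\nu:0\le\nu\le\tau_+,\ \int\nu=1\}$ is nonempty and weakly compact in
$L^2$. Let $\nu$ minimize the continuous convex function $I(\nu-\tau)$ on it.
Put $u=U^{\nu-\tau}$ and $S=\supp(\tau_+-\nu)$.

If $S$ is empty, then $\nu=\tau_+=\tau$ and there is nothing to prove.
Otherwise, moving a small mass from near $x\in\supp\nu$ to near $x'\in S$ shows
that $u(x)\le u(x')$. Outside $S$ we have $\nu-\tau\ge0$, so
$\inf_{\R^d}u=\min_Su$ by Lemma~\ref{lem:mp}. Thus $u$ is minimal on $\supp\nu$.
It follows that $\int u\dd(\mu-\nu)\ge0$ and
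\[
I(\mu-\tau)=I(\mu-\nu)+I(\nu-\tau)+2\int u\dd(\mu-\nu)\ge I(\mu-\nu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Constants may depend on $A$. We have $\pi r^2=1/N$, and we take $N$ so large
that $t\le r$.

\emph{Step 1: harmonic extension.}
Let $F$ be the bounded continuous function that equals $f$ on $\Omega$ and is
harmonic outside. Near a vertex $z$, the complement of $\Omega$ is a sector
$|\omega|<3\pi/4$ in polar coordinates $(\theta,\omega)$. Comparison with the
harmonic function $\theta^{1/2}\cos(\omega/2)$ gives
$|F-f(z)|\le C\theta^{1/2}$ there. Schauder estimates on discs and half-discs of
radius comparable to $\theta$ then give
\begin{equation}\label{eq:F}
|\nabla F|\le C\theta^{-1/2},\qquad|\nabla^2F|\le C\theta^{-3/2}
\qquad\text{outside }\Omega .
\end{equation}
Integration along segments yields $|F(x)-F(y)|\le C\min(1,|x-y|^{1/2})$.

The measure $\sigma_f=-\varDelta F$ has density $-\varDelta f$ in $\Omega$, and
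its density on $\partial\Omega$ is the jump of the normal derivative. By
\eqref{eq:F} it has no atoms at the vertices, and $[\sigma_f]\le C$. Its mass is
zero because $\nabla F=O(|x|^{-2})$ at infinity. By Liouville's theorem
$F-U^{\sigma_f}$ is constant, and by Dirichlet's principle
\begin{equation}\label{eq:dirichlet}
\int f\dd\sigma_f=\|\nabla F\|_2^2=q(f)^2 .
\end{equation}

\emph{Step 2: oscillation of the potential.}
The point $y_i$ minimizes $h_i-tF$ on $\Omega$. This function is harmonic
outside $\Omega$ and tends to $+\infty$ at infinity, so $y_i$ minimizes it on
$\R^2$. Hence
\[
h_i(x)\ge h_i(y_i)-Ct\min(1,|x-y_i|^{1/2}).
\]
Put $H(s)=r^2\log(2+s/r)$. The last term above is $o(1/N)$ if
$|x-y_i|\le\sqrt r$, and it is at most $CN^{-1}\log N\le CH(|x-y_i|)$
otherwise. So Lemma~\ref{lem:local} applies for large $N$, and
$h(x)\ge p_i-CH(|x-y_i|)$ for all $x$. Taking $x\in\partial B_j$ and then
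exchanging $i$ and $j$ gives $|p_i-p_j|\le CH(|y_i-y_j|)$. We deduce that
\begin{equation}\label{eq:osc}
|\bar h(x)-p_i|\le CH(|x-y_i|)\qquad(x\in\R^2,\ 1\le i\le N).
\end{equation}
Indeed, on the balls $B_j$ this follows from Lemma~\ref{lem:local}. Outside
them $\bar h=h$, which gives the lower bound. There $\bar h$ is also bounded and
subharmonic, and the upper bound follows by comparison with the harmonic
function $p_i+Cr^2(1+\log(|x-y_i|/\rho))$.

\emph{Step 3: bound for the field.}
Let $x\in\Omega$ and $s=\dist(x,Y)\ge r$. On $B(x,s/2)$, the function
$\varDelta\bar h$ is the indicator of $\Omega$. Testing with a bump function of
scale $s$ and using \eqref{eq:osc} gives $s^2\le CH(s)$, so $s\le Cr$.

Now let $x\in\R^2$ and $s=\max(r,\dist(x,\Omega))$. Some $y_i$ lies within
distance $Cs$ of $x$, so $\bar h$ oscillates by at most $CH(s)$ on $B(x,s/2)$.
On this disc $|\varDelta\bar h|\le25$, and $\varDelta\bar h=0$ if $s>r$. Since
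$H(s)/s\le Cr$, the interior gradient estimate gives
\begin{equation}\label{eq:grad}
\|\nabla\bar h\|_\infty\le Cr .
\end{equation}

\emph{Step 4: balance of forces.}
Put $w=\nabla(\bar h-tf)$, so that $|w|\le Cr$. We claim that every compactly
supported field $v\in W^{1,5/4}(\R^2;\R^2)$ satisfies
\begin{equation}\label{eq:force}
\Bigl|\int_\Omega v\cdot w\dd x\Bigr|\le Cr^2\|v\|_{W^{1,1}}.
\end{equation}
We have $\bar\mu-\mu=-\varDelta\bar h$, and $\bar h\in W^{2,p}_{\mathrm{loc}}$
for all $p<\infty$. Integration by parts gives
\[
\int v\cdot w\dd(\bar\mu-\mu)
=\int\nabla v:\Bigl(\nabla\bar h\otimes\nabla\bar h
-\tfrac12|\nabla\bar h|^2\mathrm{Id}\Bigr)\dd x
-t\int\nabla(v\cdot\nabla f)\cdot\nabla\bar h\dd x .
\]
By \eqref{eq:grad}, this is $O(r^2\|v\|_{W^{1,1}})$. It remains to bound
$\int v\cdot w\dd\bar\mu=25\sum_i\int_{B_i}v\cdot w\dd x$.

Suppose that $B_i\subset\Omega$. Then $\nabla h_i(y_i)=t\nabla f(y_i)$, the
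field $\nabla h_i$ is harmonic inside $B_i$, and $\nabla(\bar h-h_i)$ is odd
about $y_i$ there. So the mean of $w$ on $B_i$ is $O(tr)=O(r^2)$. Poincar\'e's
inequality gives
\[
\Bigl|\int_{B_i}v\cdot w\dd x\Bigr|\le Cr^2\int_{B_i}(|v|+|\nabla v|)\dd x .
\]
The other balls lie in four strips of width $2r$ around the sides. The integral
of $|v|$ over each strip is at most $2r\|\nabla v\|_1$, and $|w|\le Cr$. As the
balls are disjoint, \eqref{eq:force} follows.

\emph{Step 5: proof of (a).}
Fix $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$. For the side
$(0,1)\times\{0\}$ with outer normal $\mathbf n$, consider the field
\[
(\xi,\zeta)\mapsto b(\xi)\,\psi\Bigl(\frac{\zeta}{\xi(1-\xi)}\Bigr)\mathbf n
\qquad(0<\xi<1),
\]
extended by zero. It vanishes on the other open sides. Let $v^0$ be the sum of
the four such fields. Then $v^0\cdot\mathbf n=b$ on $\partial\Omega$,
$|v^0|\le C[\sigma]\theta^{-1/2}$ and $|\nabla v^0|\le C[\sigma]\theta^{-3/2}$.
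Since $\frac32\cdot\frac54<2$, we get
$\|v^0\|_{W^{1,5/4}(\R^2)}\le C[\sigma]$.

Bogovskii's theorem \cite[Theorem III.3.1]{Gal} states that every
$k\in L^{5/4}(\Omega)$ with integral zero is the divergence of some
$v^1\in W_0^{1,5/4}(\Omega;\R^2)$ of norm at most $C\|k\|_{5/4}$. As $\sigma$
has mass zero, it applies to $k=-\phi-\dv v^0$. The field $v=v^0+v^1$ satisfies
$\int_\Omega v\cdot\nabla\varphi\dd x=\int\varphi\dd\sigma$ for all
$\varphi\in C^1(\R^2)$. Take $\varphi=\bar h-tf$ and use \eqref{eq:force}.

\emph{Step 6: proof of (b).}
We have $\int\bar h\dd\sigma_f=\int F\dd(\bar\mu-\mu)$. By (a) and
\eqref{eq:dirichlet}, this equals $tq(f)^2+O(1/N)$. It therefore suffices to
show that
\[
\sum_i|F*\beta_\rho(y_i)-F(y_i)|\le C.
\]
If $B_i\subset\Omega$, the $i$-th term is at most $Cr^2$ by \eqref{eq:smear}.
Otherwise it is at most $Cr(\theta(y_i)+r)^{-1/2}$ by Step 1. By separation, at
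most $C$ points of the second kind satisfy $kr\le\theta(y_i)<(k+1)r$ for a given
integer $k$. Their total contribution is at most
$Cr^{1/2}\sum_{0\le k\le1/r}(k+1)^{-1/2}\le C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
Put $V(t)=D(Y_t)-2t\ell_f(Y_t)$, so that $V(0)=0$. For $s<t$, the minimality of
$Y_s$ and $Y_t$ gives
\[
-2(t-s)\ell_f(Y_t)\le V(t)-V(s)\le-2(t-s)\ell_f(Y_s).
\]
Sum the left inequality over a partition of $[0,t]$ and let the mesh tend to
zero. This gives $V(t)\ge-t^2q^2-2t\eta$, and \eqref{eq:env} follows from
$D(X)-2t\ell_f(X)\ge V(t)$. Under the additional assumption, the right
inequality gives $V(t)\le-t^2q^2+2t\eta$ in the same way. Hence
$D(Y_t)=V(t)+2t\ell_f(Y_t)\le t^2q^2+4t\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $W$ be the closure in $L^2(\R^d;\R^d)$ of the gradients of $C_c^2$ functions
that are constant on $\Omega$. Let $V$ be the component of $\nabla(\chi f)$
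orthogonal to $W$. Then $\|V\|_2=q(f)$ and $\int V\cdot\nabla(\chi f)=q(f)^2$.
By orthogonality, the distribution $\dv V$ is supported in $\Omega$ and
annihilates constants.

Contract $V$ slightly towards the center of $\Omega$ and then mollify it. This
gives fields $V_k\to V$ in $L^2$ such that $\sigma_k=-\dv V_k$ is smooth, lies
in $\mathcal Z$, and is supported in the interior of $\Omega$. We have
$\int f\sigma_k=\int V_k\cdot\nabla(\chi f)\to q(f)^2$, and
$I(\sigma_k)\le\|V_k\|_2^2\to q(f)^2$ by Plancherel's theorem. Take
$\sigma=\sigma_k/\sqrt{I(\sigma_k)}$ with $k$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:remez}]
We use two results on a nonzero polynomial $P$ of degree at most $m$. The
Brudnyi--Ganzburg inequality \cite{BG} states that, for $S\subset\Omega$ of
positive measure,
\begin{equation}\label{eq:BG}
\max_\Omega|P|\le(4d/|S|)^m\sup_S|P| .
\end{equation}
By Wongkew's theorem \cite{Won}, for $0<s\le1/m$, the points of $\Omega$ within
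distance $s$ of $\{P=0\}$ have total volume at most $Cms$.

Divide $\Omega$ into $k^d$ equal closed cells, where $k=\lfloor c_1n\rfloor$
with a small constant $c_1$. We take $c\le c_1$, so that $k\ge1$. As $r\le C/n$,
we may assume $r<1/(4k)$. Let $z$ be the fraction of cells containing no node.
In each such cell place a rescaled copy of a fixed nonnegative bump function,
supported in the concentric cube of half the side length. The sum $F$ of these
bumps vanishes on $\supp(\mu_X*\beta_r)$. By Lemma~\ref{lem:classical},
\[
z\le C\int F\dd(\mu-\mu_X*\beta_r)
\le C\|\nabla F\|_2\,I(\mu_X*\beta_r-\mu)^{1/2}\le Ck/n .
\]
Fix $c_1$ so that $z\le1/2$.

Let $P$ be nonconstant and put $\gamma=\max_X|P|$. A cell containing a node
either lies in $\{|P|\le\gamma\}$ or meets $\{P^2-\gamma^2=0\}$. By Wongkew's
theorem with $s=\sqrt d/k$, the cells of the second kind have total volume at
most $Cm/k\le1/4$, provided that $c$ is small. So
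$S=\Omega\cap\{|P|\le\gamma\}$ has volume at least $1/4$, and \eqref{eq:BG}
completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:planes}]
Let $\Pi$ replace the first coordinate by the nearest of the numbers
$(j-\frac12)/m$, $1\le j\le m$. Let $\nu_i$ be the image of $N\mu|_{A_i}$ under
$\Pi$, with $A_i$ as in the proof of Lemma~\ref{lem:classical}. The support of
$\nu_i$ has diameter at most $C/m$. Moreover, $\bar\nu-\mu=\partial_1w$ for a
function $w$ supported in $\Omega$ with $|w|\le1/m$, so
$I(\bar\nu-\mu)\le\|w\|_2^2\le m^{-2}$. By \eqref{eq:classical},
$\inf E_\mu\ge-g(r)/N-Cr^2$. Hence \eqref{eq:random} gives
\[
\mathbf E\,D(X)\le m^{-2}+\frac{g(r)-g(C/m)}N+Cr^2\le C_2m^{-2}.
\]
For $d=2$, the last step uses $\log(C\sqrt N/m)\le C^2N/m^2$. Some realization
of $X$ therefore has the required properties.
\end{proof}

\end{document}
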